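\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}
\newcommand{\Exp}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tree}{\mathcal{T}}

\begin{document}
\title{One Coin Toss per Meeting: An Asymptotically Optimal\\ Online Rule for Collecting Coupons with Many Friends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``coupon collecting with friends'' model of Alistarh and Davies, $m$ collectors sample coupons of $n$ types, and random pairs of collectors then meet and may redistribute their coupons in any way. We ask how they \emph{should} redistribute them, if the aim is to complete as many collections as possible.

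We answer this when each collector samples $cn$ coupons and $m\ge n^a$, for constants $a,c>0$ and $n\to\infty$. The pair should split every type evenly, and toss a single coin to decide who gets all the odd coupons. After $\tau m(\ln\ln n)^2$ meetings, for constant $\tau>0$, the fraction of full collections under this rule converges in probability to $c-\frac{3}{2\pi^2\tau}$, truncated to $[0,1]$. No strategy that is ignorant of future meetings does asymptotically better, even under central control. The constant comes from a connection with Pemantle's min-plus binary tree.
\end{abstract}

\section{Introduction}
Two children meet in a playground, each carrying a box of football stickers. They will certainly use their duplicates to fill each other's gaps. It is less clear what they should do with the remaining duplicates, or with a sticker of which they have only one copy between them. These choices do not change the number of gaps that the two have now, but they affect everybody whom the two will meet later.

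Alistarh and Davies \cite{AD21} introduced a model in which this matter can be studied. Each of $m$ collectors samples coupons of $n$ types, after which uniformly random pairs interact and may exchange coupons freely. They analyze what we call the \emph{gift rule}: a collector with a duplicate gives a copy to a partner who has none. They show that with $36(n+\frac{n\ln n}{m})$ samples per collector, $O(m\log mn)$ interactions complete every collection with high probability. They also show that $\Omega(m\log m)$ interactions are necessary if the collectors sample too little to finish alone. When $m$ is at least a fixed power of $n$, the two bounds match.

Their lower bound, however, comes from a collector who never meets anyone, and whom no rule could help. So it does not tell us which rule is best for everybody else. We therefore ask the following question, which we have not found in the literature: \emph{for given numbers of samples and interactions, which way of swapping completes the most collections, and how many does it complete?}

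We answer it for $cn$ samples per collector and $m\ge n^a$, where $a,c>0$ are constants. Under the \emph{single-coin rule}, an interacting pair divide their copies of each coupon evenly, and the winner of one fair coin toss takes all the odd copies. The rule needs no memory and no knowledge of the parameters, although it may cost a collector her only copy of a coupon. We show that for constant $\tau>0$, after $\tau m(\ln\ln n)^2$ interactions, the fraction of full collections tends to
\[
c-\frac{3}{2\pi^2\tau}\enspace,\qquad\text{truncated to }[0,1].
\]
We also show that no strategy does asymptotically better without knowing the future. In particular, for $c>1$, all but a vanishing fraction of the collectors can finish after an average of $\frac{3(\ln\ln n)^2}{\pi^2(c-1)}$ interactions each, and the constant cannot be lowered. In the same setting, the gift rule needs $\Omega(\log n)$ interactions per collector. Splitting evenly with a \emph{separate} coin for each coupon needs $\Omega((\log n)^{1/\lfloor c\rfloor})$.

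For one type of coupon, even splitting is the standard discrete load balancing process; see Sauerwald and Sun \cite{SS12} and Berenbrink, Friedetzky, Kaaser and Kling \cite{BFKK18}. Results on one type cannot distinguish a single coin from separate coins, since each type has the same law under both. To see the difference heuristically, suppose that two collectors hold at most one copy of each coupon, and lack any given coupon independently with probabilities $e^{-w}$ and $e^{-w'}$. The winner of the toss gets the union of their collections and the loser gets the intersection, as in AND/OR amplification \cite{V84}. Their exponents become $w+w'$ and roughly $\min\{w,w'\}$.

This is the recursion of Pemantle's \emph{min-plus binary tree}, in which the leaves have value $1$ and each other vertex takes the sum or the minimum of its children according to a fair coin. Auffinger and Cable \cite{AC17} proved that at depth $t$, the logarithm of the root's value, divided by $\sqrt{\pi^2t/3}$, has limiting distribution function $x^2$ on $[0,1]$. A full collection requires an exponent of about $\ln n$, which suggests both our time scale and our constant. General classes of such scalar recursions have since been treated by Morfe \cite{M25} and by Chen, Duquesne and Shi \cite{CDS25}.

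From \cite{AC17} we borrow the method of comparison with an explicit barrier, including the parabola used in Lemma~\ref{lem:weights}. Two things have to be added. Collectors hold several copies of a coupon, so the single-coin rule leads to a recursion on lists of exponents. More seriously, an arbitrary strategy may correlate all coupons and all collectors, and then there is no recursion to analyze. We deal with this by following empirical quantiles over all large subsets of a sample of the coupons at once.

\subsection{The Formal Problem Setting}
We use the two phases of \cite{AD21}:
\begin{enumerate}
\item Each of the $m$ collectors draws $r_c$ independent uniform samples from $[n]$.
\item There are $r_e$ interactions, each between an independent, uniformly random pair of distinct collectors, who may redistribute their combined coupons arbitrarily.
\end{enumerate}
We write $X_v(\alpha)$ for the number of copies of coupon $\alpha$ held by collector $v$. A strategy is \emph{online} if its decisions do not depend on future interactions. It may be randomized, and it may use all samples and past interactions of all collectors.

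When $u$ meets $v$ under the single-coin rule, the winner leaves with $\lceil (X_u(\alpha)+X_v(\alpha))/2\rceil$ copies of every $\alpha$, and the loser with $\lfloor (X_u(\alpha)+X_v(\alpha))/2\rfloor$. The \emph{separate-coins rule} is the same, except that the winner is chosen independently for each $\alpha$.

\paragraph{Standing assumptions.} In all statements about collectors, $a,c>0$ are constants, $n\to\infty$,
\[
m\ge n^a\qquad\text{and}\qquad r_c=\lfloor cn\rfloor .
\]
We let $T:=2r_e/m$ be the average number of interactions per collector, and ``w.h.p.'' means with probability $1-o(1)$.

\subsection{Preliminaries}
We use the Chernoff, Hoeffding and Azuma inequalities in their standard forms, and the classical fact that $\frac12 n\ln n$ samples w.h.p.\ miss some coupon \cite{ER61}. We set $\kappa:=\pi^2/12$, so that
\begin{equation}\label{eq:area}
\int_0^\infty-\ln(1-e^{-y})\,dy=\sum_{j\ge1}\frac1{j^2}=2\kappa .
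\end{equation}

To find the \emph{ancestors} of a collector $v$, start from the set $\{v\}$, read the interactions backwards, and add the partner whenever a member of the set interacts. The interactions encountered form the \emph{history} of $v$. Every copy that $v$ ever holds was sampled by an ancestor. A set of size $j$ grows in one step with probability at most $2j/m$, so the expectation of $j(j+1)\cdots(j+p-1)$ grows by a factor of at most $1+2p/m$. Hence, for every integer $p\ge1$,
\begin{equation}\label{eq:anc}
\Exp{(\text{number of ancestors of }v)^p}\le p!\,e^{pT}.
\end{equation}

We describe histories by trees, as is usual for mean-field collision models \cite{McK66}. In the \emph{Yule tree} $\tree_t$, we start with one particle, every particle splits in two at rate $1$, and the leaves are the particles alive at time $t$. We need three standard facts.
\begin{itemize}
\item The number of leaves is geometric with mean $e^t$, and the expected number of leaves lying below exactly $j$ branch points is $e^{-t}(2t)^j/j!$. So some leaf lies below more than $6t$ branch points with probability at most $e^{-7t}\sum_j(2et)^j/j!\le e^{-t}$.
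\item The tree $\tree_{s+t}$ is a copy of $\tree_t$ with independent copies of $\tree_s$ attached at its leaves.
\item Give the leaves i.i.d.\ states, and combine states at each branch point by an independent copy of a random operation $*$. By conditioning on the first split, the state $Y_t$ at the root satisfies
\begin{equation}\label{eq:wild}
\tfrac{d}{dt}\Exp{f(Y_t)}=\Exp{f(Y_t*Y_t')}-\Exp{f(Y_t)}
\end{equation}
for bounded $f$, where $Y_t'$ is an independent copy of $Y_t$.
\end{itemize}

\begin{lemma}\label{lem:tree}
Let $T=o(\ln n)$, and let $c'\ne c$ be a positive constant. The history of a given collector can be coupled with $\tree_T$ so that w.h.p.\ they coincide and the leaves are distinct collectors. Moreover, the initial holdings of the leaves can be coupled with i.i.d.\ Poisson$(c')$ variables, one for each leaf and coupon, which w.h.p.\ bound them all from below if $c'<c$, and from above if $c'>c$.
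\end{lemma}
\begin{proof}
Let interactions arrive as a Poisson process of rate $m/2$, so that each collector interacts at rate $1$. Their number by time $T$ differs from $r_e$ by at most $\sqrt{r_e}$ in expectation. Our collector takes part in one of the interactions making up the difference with probability $O(\sqrt{r_e}/m)=o(1)$, so we may use her history at time $T$.

While there are $j$ ancestors, the backward search deviates from the Yule process at rate $O(j^2/m)$. It therefore deviates at all with probability $O(e^{2T}/m)=o(1)$. Finally, compare each leaf's $r_c$ samples with a Poisson$(c'n)$ number of samples. The comparison fails with probability $e^{-\Omega(n)}$ per leaf, and there are $e^T=n^{o(1)}$ leaves in expectation.
\end{proof}

\section{What Happens With the Obvious Rules?}
We begin by showing that the choice of rule matters.

\begin{lemma}
Under the gift rule, if $T=o(\ln n)$, then a given collector w.h.p.\ does not finish.
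\end{lemma}
\begin{proof}
Nobody gains a duplicate by receiving a gift. So every coupon held by $v$ was sampled by $v$ or by someone she met in person. By Markov's inequality, these collectors w.h.p.\ drew at most $\frac12n\ln n$ samples in total, and then they w.h.p.\ all missed some coupon.
\end{proof}

\begin{lemma}
Under the separate-coins rule, if $c\ge1$ and $T=o((\ln n)^{1/\lfloor c\rfloor})$, then a given collector w.h.p.\ does not finish.
\end{lemma}
\begin{proof}
Let $k=\lfloor c\rfloor$ and $c<c'<k+1$. For fixed tosses the rule is monotone in the initial holdings, so by Lemma~\ref{lem:tree} we may work on $\tree_T$ with Poisson$(c')$ leaves. Let $X_t$ be the number of copies of a fixed coupon at the root of $\tree_t$. Put $d_j(t)=\Exp{-\ln\Prob{X_t\le j\mid\tree_t}}$, where we do not condition on the tosses. Since $\Exp{X_t\mid\tree_t}=c'<k+1$, Markov's inequality gives $d_k(t)=O(1)$.

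The collector at the root ends with at most $j$ copies if she starts with none, every partner brings at most $j+1$, and she loses every toss. Her partners arrive at rate $1$ and have disjoint subtrees, so
\[
d_j(t)\le c'+\int_0^t\big(d_{j+1}(s)+\ln2\big)\,ds .
\]
Thus $d_0(T)=O(1+T^k)=o(\ln n)$. So w.h.p.\ the tree is such that each coupon is missing independently with probability at least $n^{-1/2}$, and then w.h.p.\ some coupon is missing.
\end{proof}

\section{What Happens With a Known Schedule?}
Next we see why our main result has to be restricted to online strategies. With foresight, and $c>1$, the right number of interactions per collector is $\Theta(\ln\ln n)$.

\begin{lemma}
Let $c>1$, and suppose that all samples and interactions are known in advance. If $r_e\ge2m\ln\ln n$, then w.h.p.\ $m-o(m)$ collections can be completed. If $r_e\le\frac13m\ln\ln n$, then w.h.p.\ only $o(m)$ can.
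\end{lemma}
\begin{proof}
In the second case, by \eqref{eq:anc}, a given collector w.h.p.\ has $o(\ln n)$ ancestors, and these w.h.p.\ all missed some coupon.

In the first case, imagine that coupons are divisible and that each pair averages exactly. Then $v$ ends with $\sum_u p_uX_u(\alpha)$ copies of $\alpha$, where $X_u$ denotes initial holdings and $p$ is a probability vector. We obtain $p$ by applying the averaging steps in reverse order to the indicator vector of $v$. Each step multiplies the expected squared distance from the uniform vector by $1-\frac1{m-1}$ (see also \cite{AL12}). So $\Exp{\|p\|_2^2}\le\frac1m+(\ln n)^{-2}$, and w.h.p.\ $\|p\|_2^2\le(\ln n)^{-3/2}$.

A sum of independent nonnegative variables $Y_u$ falls at least $d$ below its mean with probability at most $\exp(-d^2/(2\sum_u\Exp{Y_u^2}))$ \cite{Mau03}. Given such a $p$, therefore, $v$ ends with less than one copy of $\alpha$ with probability $\exp(-\Omega((\ln n)^{3/2}))=o(1/n)$. Hence w.h.p.\ all but $o(m)$ collectors end with at least one copy of everything.

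For each coupon, this process is a flow through the time-expanded network of interactions, with integer supplies, which meets a demand of $1$ at each of these collectors. By the integrality of network flows, the demands can also be met with whole coupons.
\end{proof}

\section{Maximizing Full Collections for a Given Number of Rounds}
We now turn to our main question. It costs nothing extra to count nearly full collections as well. For $\theta\in(0,1]$, call a collector \emph{$\theta$-complete} if she lacks fewer than $n\exp(-(\ln n)^\theta)$ coupons. A $1$-complete collector is one with a full collection. Throughout this section, $\tau>0$ and $\theta$ are constants, and
\[
r_e=\lfloor\tau m(\ln\ln n)^2\rfloor,\qquad L:=\lceil\ln\ln n\rceil,\qquad
\beta:=\min\Big\{1,\max\Big\{0,\;c-\frac{3\theta^2}{2\pi^2\tau}\Big\}\Big\}.
\]
Note that $T=\Theta(L^2)$, and that $\frac{\theta^2L^2}{4\kappa T}\to\frac{3\theta^2}{2\pi^2\tau}$.

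\subsection{The Single-Coin Rule}
\begin{theorem}\label{thm:rule}
Under the standing assumptions and the single-coin rule, a given collector ends $\theta$-complete with probability at least $\beta-o(1)$.
\end{theorem}

Fix an integer $K\ge1$. From now on, $\tree_t$ includes a fair coin toss at each branch point. The operation of \emph{halving} maps integers $y,y'$ to $\lceil(y+y')/2\rceil$ on heads, and to $\lfloor(y+y')/2\rfloor$ on tails. It is monotone, and it preserves both the mean and the range $\{0,\dots,K\}$.

\begin{lemma}\label{lem:spread}
Give the leaves of $\tree_t$ i.i.d.\ values in $\{0,\dots,K\}$ with mean $\mu$, and apply halving. The probability $p_t$ that the root's value $Y_t$ is nonzero satisfies
\[
p_t\ge\min\{1,\mu\}-K/t\qquad\text{and}\qquad p_t\ge\min\big\{\tfrac12,\;(1-e^{-t/(2K)})\mu\big\}.
\]
\end{lemma}
\begin{proof}
We have $0\le\mu-p_t\le K\,\Prob{Y_t\ge2}$. So by \eqref{eq:wild},
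\[
\tfrac{d}{dt}p_t=\Prob{Y_t=0}\Prob{Y_t\ge2}\ge(1-p_t)(\mu-p_t)/K .
\]
The right-hand side is at least $(\min\{1,\mu\}-p_t)^2/K$, which gives the first bound. While $p_t\le\frac12$, it is at least $(\mu-p_t)/(2K)$, which gives the second.
\end{proof}

We next define our version of the min-plus tree. A \emph{weight list} is a sequence of nonnegative integers $w_1\ge w_2\ge\cdots$ with $w_k=0$ for $k>K$. One should think of $e^{-w_k}$ as the probability of holding fewer than $k$ copies of a coupon. A leaf with value $Y\in\{0,\dots,K\}$ has the list $w_k=\mathbf 1\{k\le Y\}$. A branch point whose children have lists $w$ and $w'$ forms the nonincreasing sequence
\[
W_k=\min\{w_i+w'_j:\ i,j\ge1,\ i+j=k+1\},
\]
which vanishes for $k>2K$. Its list is $(W_1,W_3,\dots)$ on heads and $(W_2,W_4,\dots)$ on tails. For $\ell>0$, let $q_t(\ell)$ be the number of entries of size at least $\ell$ at the root of $\tree_t$, and let $G_t(\ell)=\Exp{q_t(\ell)}$.

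\begin{lemma}\label{lem:weights}
Let the leaf values be i.i.d.\ in $\{0,\dots,K\}$ with mean $\mu$. As $t\to\infty$, uniformly over $z\ge0$ and over the law of the leaves,
\[
G_t(e^z)\ge\mu-\frac{z^2}{4\kappa t}-o(1)
\qquad\text{and}\qquad
\Prob{q_t(e^z)\ge1}\ge\min\Big\{1,\;\mu-\frac{z^2}{4\kappa t}\Big\}-o(1).
\]
\end{lemma}
\begin{proof}
\emph{Step 1: how $G_t$ grows.} Suppose that two lists have $q$ and $q'$ entries of size at least $\ell$. If $i+j=q+q'+1$, then $i\le q$ or $j\le q'$. The same holds if $i+j=q+q'+2$, unless $(i,j)=(q+1,q'+1)$. So the number of entries of $W$ of size at least $\ell$ is at least
\[
q+q'+\mathbf 1\{w_{q+1}+w'_{q'+1}\ge\ell\}.
\]
The branch point keeps half of these entries, rounded up on heads and down on tails. In particular, the counts $q(\ell)$ dominate the result of halving them. Let $\hat w_t(\ell)$ be the largest entry smaller than $\ell$ at the root, and let $\hat w'_t(\ell)$ be an independent copy. Then \eqref{eq:wild} gives
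\begin{equation}\label{eq:flux}
\tfrac{d}{dt}G_t(\ell)\ge\tfrac12\Prob{\hat w_t(\ell)+\hat w'_t(\ell)\ge\ell}.
\end{equation}
So $G_t(\ell)$ is nondecreasing in $t$, and $G_t(\ell)\ge\mu$ for $\ell\le1$.

\emph{Step 2: entries of similar size spread out over different lists.} We claim that for $s\ge t$ and $0<\ell'<\ell$,
\begin{equation}\label{eq:window}
\Prob{\hat w_s(\ell)\ge\ell'}\ge\min\Big\{\tfrac12,\;\big(1-e^{-\frac{s-t}{2K}}\big)\big(G_t(\ell')-G_t(\ell)\big)\Big\}-\big(G_s(\ell)-G_t(\ell)\big).
\end{equation}
View $\tree_s$ as $\tree_{s-t}$ with copies of $\tree_t$ at its leaves. Propagate their counts $q_t(\ell')$ and $q_t(\ell)$ by halving, to obtain $\tilde q(\ell')\le q_s(\ell')$ and $\tilde q(\ell)\le q_s(\ell)$ at the root.

Consider the difference between the two propagated counts. If the differences at the children of a branch point sum to $D$, then the two outcomes of its toss give $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$ in some order. So the difference evolves in law by halving. By Lemma~\ref{lem:spread}, $\Prob{\tilde q(\ell')>\tilde q(\ell)}$ is at least the minimum in \eqref{eq:window}. Also, $\Exp{\tilde q(\ell)}=G_t(\ell)$, so $\Prob{q_s(\ell)\ne\tilde q(\ell)}\le G_s(\ell)-G_t(\ell)$. The claim follows, because $q_s(\ell')>q_s(\ell)$ implies $\hat w_s(\ell)\ge\ell'$.

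\emph{Step 3: a barrier.} Fix $\eta\in(0,\frac13)$. Let $A$ be the area of $\{(y,y')\in[\eta,1/\eta]^2:e^{-y}+e^{-y'}\ge1\}$, and put $\kappa'=\frac12(1-\eta)(1-3\eta)^2A$. By \eqref{eq:area}, we have $\kappa'<\kappa<1$, and $\kappa'\to\kappa$ as $\eta\to0$. Choose $b$ with $e^{-\eta b/(2K)}\le\eta$. Then choose $t_0\ge b$ so large that
\[
z_0:=2\sqrt{Kt_0}\ge\eta^{-2}\qquad\text{and}\qquad\sqrt{2K/(\kappa't_0)}\le\min\{\eta/2,\ \eta^2/(2b)\}.
\]
We prove by induction over $t=0,b,2b,\dots$ that, for all real $z$,
\begin{equation}\label{eq:parabola}
G_t(e^z)\ge\varphi(z,t):=\mu-\frac{(z+z_0)^2}{4\kappa'(t+t_0)} .
\end{equation}
This always holds for $z\le0$. It holds for $z>0$ and $t=0$, since then $\varphi\le0$.

Suppose that it holds at time $t$, but fails at time $t+b$ for $\ell=e^z$. Then $z>0$ and $\varphi(z,t+b)>0$, so the slope $\rho:=\frac{z+z_0}{2\kappa'(t+t_0)}$ is at most $\sqrt{2K/(\kappa't_0)}$. For all $s\in[t,t+b]$ we have
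\begin{equation}\label{eq:squeeze}
\varphi(z,t)\le G_s(\ell)<\varphi(z,t+b)\le\varphi(z,t)+\kappa'b\rho^2 .
\end{equation}
For $y\in[\eta,1/\eta]$, the induction hypothesis and $z_0\ge\eta^{-2}$ therefore give
\[
G_t(\ell e^{-y})-G_t(\ell)\ge\varphi(z-y,t)-\varphi(z,t)-b\rho^2\ge(1-\eta)\rho y-b\rho^2 .
\]
Our choice of $t_0$ ensures that $\rho y\le\frac12$ and $2b\rho^2\le\eta\rho y$. So for $s\in[t+\eta b,t+b]$, inequality \eqref{eq:window} yields
\[
\Prob{\hat w_s(\ell)\ge\ell e^{-y}}\ge(1-2\eta)\rho y-2b\rho^2\ge\nu y,\qquad\text{where }\nu:=(1-3\eta)\rho .
\]

Realize $\hat w_s(\ell)$ as a nonincreasing function of a uniform variable on $[0,1]$. For almost every $y\in[\eta,1/\eta]$, the value $\nu y$ of this variable gives $\hat w_s(\ell)\ge\ell e^{-y}$. Doing the same for the independent copy shows that the probability in \eqref{eq:flux} is at least $\nu^2A$ at time $s$. Integrating over $s$,
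\[
G_{t+b}(\ell)\ge\varphi(z,t)+\tfrac12(1-\eta)b\,\nu^2A=\varphi(z,t)+\kappa'b\rho^2 .
\]
This contradicts \eqref{eq:squeeze}, and proves \eqref{eq:parabola}.

\emph{Step 4: conclusion.} The lemma is trivial unless $z^2\le4\kappa Kt$. In that range, \eqref{eq:parabola} and monotonicity in $t$ give $G_t(e^z)\ge\mu-\frac{z^2}{4\kappa t}-K(\frac{\kappa}{\kappa'}-1)-o(1)$. As $\eta$ is arbitrary, the first bound follows. For the second, apply the first at time $t-\sqrt t$, and then apply Lemma~\ref{lem:spread} to the counts $q(e^z)$ over the remaining time $\sqrt t$.
\end{proof}

We now return to coupons. Give the leaves i.i.d.\ holdings in $\{0,\dots,K\}$ with mean $\gamma$, and let $X_t$ be the holding at the root of $\tree_t$ under halving. For $\ell>0$, define the \emph{reliable holding}
\[
R_t(\ell):=\max\big\{k\ge0:\ \Prob{X_t<k\mid\tree_t}\le e^{-\ell}\big\}\in\{0,\dots,K\}.
\]
Here we do condition on the tosses, which are shared by all coupons. The next lemma provides a little reliability to start from, and the one after it amplifies this.

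\begin{lemma}\label{lem:start}
$\Exp{R_t(\ell)}\ge\gamma-K^2\sqrt{e^\ell/t}$.
\end{lemma}
\begin{proof}
Let $X,Y\in\{0,\dots,K\}$ be independent, let $S=X+Y$, and let tildes denote independent copies. Then
\begin{align*}
2\Cov\big(\lceil S/2\rceil,\lfloor S/2\rfloor\big)&=\Exp{\big(\lceil S/2\rceil-\lceil\tilde S/2\rceil\big)\big(\lfloor S/2\rfloor-\lfloor\tilde S/2\rfloor\big)}\ge\Prob{|S-\tilde S|\ge2}\\
&\ge2\,\Prob{X>\tilde X}\Prob{Y>\tilde Y}\ge2K^{-4}\Var X\,\Var Y .
\end{align*}
Hence $\Var\lceil S/2\rceil+\Var\lfloor S/2\rfloor\le\Var X+\Var Y-2K^{-4}\Var X\,\Var Y$.

Let $V_t=\Exp{\Var(X_t\mid\tree_t)}$, and apply \eqref{eq:wild} with the conditional law of $X_t$ as the state. We get $\frac{d}{dt}V_t\le-V_t^2/K^4$, so $V_t\le K^4/t$. Since $\Prob{X_t\le R_t(\ell)\mid\tree_t}>e^{-\ell}$, Chebyshev's inequality gives
\[
R_t(\ell)\ge\Exp{X_t\mid\tree_t}-\sqrt{e^\ell\Var(X_t\mid\tree_t)} .
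\]
Taking expectations and using Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:amplify}
Let $\Lambda\ge1+6t\ln(2K)$. View $\tree_{s+t}$ as $\tree_t$ with copies of $\tree_s$ at its leaves, and compute weight lists on $\tree_t$ from the leaf values $R_s(\Lambda)$. With probability at least $1-e^{-t}$, we have $R_{s+t}(\ell)\ge q_t(\ell)$ for all $\ell>0$.
\end{lemma}
\begin{proof}
Condition on the whole tree. With probability at least $1-e^{-t}$, the height of $\tree_t$, counted in branch points, is at most $6t$. In that case we claim that at any vertex of $\tree_t$ of height $d$, the holding $X$ and the list $w$ satisfy
\[
\Prob{X<k}\le\exp\big(-(\Lambda-d\ln(2K))\,w_k\big)\qquad\text{for all }k\ge1 .
\]
For $d=0$ this follows from the definition of $R_s(\Lambda)$. At a branch point, the children's holdings $X,X'$ are independent, so by induction
\[
\Prob{X+X'<k}\le\sum_{i+j=k+1}\Prob{X<i}\Prob{X'<j}\le k\exp\big(-(\Lambda-(d-1)\ln(2K))\,W_k\big).
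\]
If $W_k\ge1$ then $k\le2K$, and the probability is at most $\exp(-(\Lambda-d\ln(2K))W_k)$. If $W_k=0$, the same bound is trivial. The claim follows, since $\lceil S/2\rceil<k$ means $S<2k-1$, and $\lfloor S/2\rfloor<k$ means $S<2k$. At the root it gives $\Prob{X<k}\le e^{-w_k}$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rule}]
Fix $c'\in(0,c)$. By Lemma~\ref{lem:tree} and monotonicity, we may work on $\tree_T$ with leaf holdings distributed as $\min\{\text{Poisson}(c'),K\}$. Their mean $\gamma$ can be made arbitrarily close to $c$ by the choice of the constants $c'$ and $K$.

Call a pair $(s,\Lambda)$, depending on $n$, \emph{good} if $\Exp{R_s(\Lambda)}\ge\gamma-o(1)$. By Lemma~\ref{lem:start}, the pair $(L,\frac12\ln L)$ is good. Suppose that $(s,\Lambda)$ is good and $\Lambda\to\infty$. Take $t=\Lambda/(7\ln(2K))$ and $z=\Lambda^{2/5}$, so that $z^2/t\to0$. Lemmas~\ref{lem:weights} and~\ref{lem:amplify} then show that $(s+t,\exp(\Lambda^{2/5}))$ is good.

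One such step raises $\Lambda$ to $\exp((\frac12\ln L)^{2/5})$, which is at most $L$ but exceeds every fixed power of $\ln L$. A second step therefore gives a good pair with $s\le3L$ and $\Lambda\ge L^3$.

This $\Lambda$ is large enough to apply Lemma~\ref{lem:amplify} with $t=T-s=(1-o(1))T$. Let $\ell=2(\ln n)^\theta$, so that $\ln\ell=\theta L+O(1)$. The second bound of Lemma~\ref{lem:weights} gives
\[
\Prob{R_T(\ell)\ge1}\ge\min\Big\{1,\;\gamma-\frac{3\theta^2}{2\pi^2\tau}\Big\}-o(1).
\]
Given a tree with $R_T(\ell)\ge1$, the expected number of missing coupons is at most $n\exp(-2(\ln n)^\theta)$. By Markov's inequality, the collector is then w.h.p.\ $\theta$-complete. Finally, let $\gamma$ approach $c$.
\end{proof}

\subsection{Arbitrary Online Strategies}
\begin{theorem}\label{thm:any}
Under the standing assumptions, for every online strategy and every constant $\eps>0$, w.h.p.\ at most $(\beta+\eps)m$ collectors end $\theta$-complete.
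\end{theorem}

Holdings need no longer be independent, so we replace the reliable holding by an empirical version. For a vector $x$ of holdings, a nonempty set $B$ of coupons, and $\ell>0$, let
\[
Q(x,B,\ell):=\min\big\{k\ge0:\ x(\alpha)\le k\text{ for at least }e^{-\ell}|B|\text{ coupons }\alpha\in B\big\}.
\]
This is an integer, and it is nonincreasing in $\ell$.

\begin{lemma}\label{lem:quantile}
For all vectors of holdings $x,y$, and all large $n$, the following hold.
\begin{enumerate}
\item[(i)] $Q(x,B,\ell)\le(1-e^{-\ell})^{-1}|B|^{-1}\sum_{\alpha\in B}x(\alpha)$.
\item[(ii)] For $0<j<\ell$, the set $B'=\{\alpha\in B:x(\alpha)\le Q(x,B,j)\}$ has size at least $e^{-j}|B|$, and
\[
Q(x+y,B,\ell)\le Q(x,B,j)+Q(y,B',\ell-j).
\]
\item[(iii)] For $\ell>L$, we have $Q(x,B,\ell)+Q(y,B,\ell)\le(1+L^{-3})\,Q(x+y,B,\ell-L)$.
\end{enumerate}
\end{lemma}
\begin{proof}
At least $(1-e^{-\ell})|B|$ coupons in $B$ have $x(\alpha)\ge Q(x,B,\ell)$, which gives (i). Part (ii) is immediate from the definition.

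For (iii), let $k=Q(x+y,B,\ell-L)$ and $b=\lfloor k/L^3\rfloor+1$. Cover $\{0,\dots,k\}$ by at most $L^3+1\le e^L$ intervals of $b$ consecutive integers. At least $e^{L-\ell}|B|$ coupons in $B$ have $x(\alpha)+y(\alpha)\le k$. For at least $e^{-\ell}|B|$ of them, $x(\alpha)$ lies in the same interval $\{i,\dots,i+b-1\}$. These coupons have $x(\alpha)\le i+b-1$ and $y(\alpha)\le k-i$, so the two quantiles sum to at most $k+b-1\le(1+L^{-3})k$.
\end{proof}

Fix a set $U$ of $N:=\min\{n,\lfloor\sqrt m\rfloor\}$ coupons. Call a pair $(B,\ell)$ \emph{admissible} if $B\subseteq U$ and $\ell$ is an integer with $L\le\ell\le\ln|B|$. We will follow the averages
\[
\Phi(B,\ell):=\frac1m\sum_vQ(X_v,B,\ell)
\]
for all admissible pairs at once.

To define their barrier, fix a constant $\eta\in(0,1)$ and let $\Psi(x)=\eta\ln(1+e^{x/\eta})$. This function satisfies $0\le\Psi(x)-\max\{x,0\}\le\eta$, $\;0\le\Psi'\le1$ and $0\le\Psi''\le1/(4\eta)$. With $\rho:=\theta L/(2\kappa T)=\Theta(1/L)$, define, for $\ell>0$ and $0\le t\le T$,
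\[
\xi(\ell,t):=c+\eta+\kappa\rho^2t-\rho\ln(\ell/L^4),\qquad g(\ell,t):=\Psi(\xi(\ell,t))+\eta(1+t/T).
\]
We say that the holdings are \emph{below the barrier at time $t$} if $\Phi(B,\ell)\le g(\ell,t)$ for all admissible pairs. Implicit constants below may depend on $a,c,\tau,\theta$ and $\eta$, but not on the strategy or on $U,B,\ell,t$.

\begin{lemma}\label{lem:step}
Suppose that the holdings are below the barrier at time $t$, and that $(B,\ell)$ is admissible with $\ell>L^4$. Let a uniformly random pair $u,v$ interact and leave with holdings $X_u',X_v'$, chosen in any way. Then
\[
\Exp{Q(X'_u,B,\ell)+Q(X'_v,B,\ell)}\le2g(\ell,t)+2\kappa\rho^2\,\Psi'(\xi(\ell,t))+O(L^{-3}).
\]
\end{lemma}
\begin{proof}
We omit the argument $t$. Put $\ell_*=\ell-4L$, and for $s\in(0,1]$ split $\ell-L$ into the integers
\[
j(s)=L+\lceil\ell_*(1-e^{-s/\rho})\rceil\qquad\text{and}\qquad j'(s)=\ell-L-j(s)\ge L+\ell_*e^{-s/\rho}.
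\]
Fix a collector $u$, and let $f_u(s)=Q(X_u,B,j(s))$. Apply Lemma~\ref{lem:quantile}(ii) with $x=X_u$ and $j=j(s)$. The resulting set $B'$ does not depend on $v$. Both $(B,j(s))$ and $(B',j'(s))$ are admissible, the latter because $\ln|B'|\ge\ell-j(s)$. As $g$ is decreasing in $\ell$ and $\Psi'\le1$, for every $s\in(0,1]$ we get
\begin{equation}\label{eq:onesided}
\frac1m\sum_vQ(X_u+X_v,B,\ell-L)\le f_u(s)+g(\ell_*e^{-s/\rho})\le f_u(s)+s+g(\ell_*).
\end{equation}

We now use the fact that coupons are indivisible. The function $f_u$ is nonincreasing and integer-valued. So if $s_0=\inf\{s:f_u(s)=f_u(1)\}$, then $f_u\ge f_u(1)+1$ on $(0,s_0)$, and hence
\[
\inf_{0<s\le1}\big(f_u(s)+s\big)\le f_u(1)+s_0\le\int_0^1f_u(s)\,ds .
\]
Optimize \eqref{eq:onesided} over $s$ separately for each $u$, and then average over $u$. This gives
\[
\frac1{m^2}\sum_{u,v}Q(X_u+X_v,B,\ell-L)\le g(\ell_*)+\int_0^1\Phi(B,j(s))\,ds\le g(\ell_*)+\int_0^1g\big(\ell_*(1-e^{-s/\rho})\big)\,ds .
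\]

Let $h(y)=-\ln(1-e^{-y})$, which is square-integrable on $(0,\infty)$. By Taylor's theorem, the last integrand is at most
\[
g(\ell_*)+\Psi'(\xi(\ell_*))\,\rho\,h(s/\rho)+\rho^2h(s/\rho)^2/(8\eta).
\]
By \eqref{eq:area}, the double average is therefore at most $2g(\ell_*)+2\kappa\rho^2\Psi'(\xi(\ell_*))+O(\rho^3)$. Since $\xi(\ell_*)-\xi(\ell)=O(L^{-4})$, we may replace $\ell_*$ by $\ell$ here.

Restricting the average to $u\ne v$ costs a factor of at most $m/(m-1)$. Applying Lemma~\ref{lem:quantile}(iii) to $X'_u+X'_v=X_u+X_v$ costs a factor of $1+L^{-3}$. As $g(\ell)=O(1)$, both are absorbed by the error term.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Write $\Phi_r$ for the averages after $r$ interactions, and let $t_r=2r/m$. We show that w.h.p.\ the holdings after $r$ interactions are below the barrier at time $t_r$, for every $r\le r_e$. There are only $e^{O(\sqrt m)}$ admissible pairs, which will allow union bounds. Let $H=m^{1/10}$. Each of the following three events holds w.h.p.

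\emph{(a) Every coupon in $U$ is sampled at most $(c+\eta)m$ times in total.} This follows from the Chernoff bound. By Lemma~\ref{lem:quantile}(i), it implies that $\Phi_r(B,\ell)\le(c+\eta)/(1-e^{-L})\le c+2\eta\le g(\ell,t_r)$ for all $r$ and all admissible pairs with $\ell\le L^4$.

\emph{(b) Nobody ever holds more than $H$ copies of a coupon in $U$.} A collector samples a given coupon at least $k$ times with probability at most $c^k/k!$. So w.h.p.\ all initial holdings in $U$ are at most $\ln m$. By \eqref{eq:anc} with $p=40$, and since $e^T=m^{o(1)}$, w.h.p.\ nobody has more than $m^{1/20}$ ancestors.

\emph{(c) $\Phi_0(B,\ell)\le\eta/2$ for all admissible pairs with $\ell>L^4$.} Initially, the variables $Q_v=Q(X_v,B,\ell)$ are i.i.d. The number of coupons of $B$ that $v$ lacks has mean at least $4^{-c}|B|$. Its variance is at most $|B|$, since its indicators are negatively correlated. So $\Prob{Q_v>0}=O(1/|B|)=o(1)$. Lemma~\ref{lem:quantile}(i) gives $\Exp{Q_v^2}=O(1)$, and hence $\Exp{Q_v}=o(1)$. By Hoeffding's inequality, the average of the $\min\{Q_v,H\}$ exceeds $\eta/2$ with probability $\exp(-\Omega(m^{4/5}))$. Now take a union bound and use (b).

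Next, fix an admissible pair with $\ell>L^4$. Let $D_r=\Phi_r(B,\ell)-g(\ell,t_r)$ and $\sigma=\eta/(2T)$. Let $\mathcal A_r$ be the event that, after $r$ interactions, the holdings are below the barrier, all holdings in $U$ are at most $H$, and $D_r\ge-\sigma$. By the convexity of $\Psi$,
\[
g(\ell,t_{r+1})-g(\ell,t_r)\ge\frac2m\Big(\kappa\rho^2\,\Psi'(\xi(\ell,t_r))+\frac\eta T\Big).
\]
The strategy is online, so the next pair is uniformly random given the past. Before they interact, the expected sum of their two quantiles is $2\Phi_r(B,\ell)$. On $\mathcal A_r$, Lemma~\ref{lem:step} therefore gives, for large $n$,
\[
\Exp{D_{r+1}-D_r\mid\text{the past}}\le\frac2m\Big(-D_r-\frac\eta T+O(L^{-3})\Big)\le\frac2m\Big(-\frac{\eta}{2T}+O(L^{-3})\Big)\le0 .
\]

So $S_r=\sum_{i<r}\mathbf 1_{\mathcal A_i}(D_{i+1}-D_i)$ is a supermartingale, and its increments are $O(H/m)$. By Azuma's inequality, for $r<r'\le r_e$,
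\[
\Prob{S_{r'}-S_r\ge\sigma/2}\le\exp\Big(-\Omega\Big(\frac{\sigma^2m^2}{r_eH^2}\Big)\Big)=\exp\big(-m^{4/5-o(1)}\big).
\]
Thus w.h.p.\ no such rise occurs, for any admissible pair and any $r,r'$. Assume this, as well as (a), (b) and (c).

Suppose that the barrier is first crossed after $r'$ interactions, by the pair $(B,\ell)$. Then $\ell>L^4$ by (a), and $D_0\le-\eta/2<-\sigma$ by (c). Let $r-1$ be the last index before $r'$ at which $D<-\sigma$. By (b), $D_r\le-\sigma+O(H/m)\le-\sigma/2$, so $r<r'$. All the events $\mathcal A_r,\dots,\mathcal A_{r'-1}$ hold. Hence $S_{r'}-S_r=D_{r'}-D_r>\sigma/2$, a contradiction.

So the final holdings are w.h.p.\ below the barrier. This holds uniformly in $U$, so we may take $U$ to be a uniformly random $N$-subset of $[n]$, independent of the process. Let $\ell=\lfloor\min\{\frac12(\ln n)^\theta,\ln N\}\rfloor$. Since $m\ge n^a$, we have $\ln\ell=\theta L-O(1)$, and $(U,\ell)$ is admissible.

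By Markov's inequality over the choice of $U$, a $\theta$-complete collector $v$ lacks at least $e^{-\ell}N$ coupons of $U$ with probability at most $\exp(-\frac12(\ln n)^\theta)=o(1)$. Otherwise $Q(X_v,U,\ell)\ge1$. The fraction of $\theta$-complete collectors is therefore w.h.p.\ at most
\[
\Phi_{r_e}(U,\ell)+o(1)\le g(\ell,T)+o(1)\le\max\{0,\xi(\ell,T)\}+3\eta+o(1).
\]
Finally,
\[
\xi(\ell,T)=c+\eta+\kappa\rho^2T-\rho\theta L+o(1)=c+\eta-\frac{\theta^2L^2}{4\kappa T}+o(1).
\]
The fraction is also at most $1$, so choosing $\eta<\eps/4$ proves the theorem.
\end{proof}

Putting the two bounds together, we obtain our main result.

\begin{theorem}\label{thm:main}
Fix $a,c,\tau>0$ and $\theta\in(0,1]$. Let $n\to\infty$, with $m\ge n^a$, $r_c=\lfloor cn\rfloor$ and $r_e=\lfloor\tau m(\ln\ln n)^2\rfloor$. Under the single-coin rule, the fraction of $\theta$-complete collectors converges in probability to
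\[
\beta=\min\Big\{1,\max\Big\{0,\;c-\frac{3\theta^2}{2\pi^2\tau}\Big\}\Big\}.
\]
Under any online strategy, and for any constant $\eps>0$, this fraction is w.h.p.\ at most $\beta+\eps$.
\end{theorem}
\begin{proof}
The second statement is Theorem~\ref{thm:any}. Applied to the fraction $F$ achieved by the single-coin rule, it gives $\Exp{\max\{F-\beta,0\}}\to0$. Theorem~\ref{thm:rule} gives $\Exp{F}\ge\beta-o(1)$. Together these imply $\Exp{|F-\beta|}\to0$.
\end{proof}

With unlimited exchanges, the coupons sampled would make up about $cm$ full collections. The term $\frac{3}{2\pi^2\tau}$ can be read as the number of collections per person that are lost through limited, unpredictable meetings. Note also that one rule attains the bound for every $\theta$. On this scale, favoring the collectors who finish does not have to leave the others with more gaps.

\section{Conclusions and Open Problems}
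For a linear number of samples per collector and at least polynomially many collectors, we have found an asymptotically optimal online swapping rule, and the fraction of collections that it completes. Our errors vanish only as $\ln\ln n$ grows, so the limit should not be taken as a numerical prediction for real albums.

The assumption $m\ge n^a$ makes histories tree-like, and it pays for the union bound over sets of coupons. With $cn$ samples each, however, a number of collectors of order $\log n$ already suffices to sample every coupon. We do not know whether the constant $\frac{3}{2\pi^2}$ persists when $m$ is only a large power of $\log n$.

The single-coin rule also asks a good deal of the loser of the toss, who may have to hand over coupons from her own album. It would be interesting to find the optimal fraction when the first copy of each coupon is glued in and cannot be removed, or when every swap must give both collectors a coupon they lack.

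\begin{thebibliography}{99}
\bibitem{AL12} D.~Aldous and D.~Lanoue. A lecture on the averaging process. \emph{Probability Surveys} 9, 2012.
\bibitem{AD21} D.~Alistarh and P.~Davies. Collecting coupons is faster with friends. arXiv:2112.05830, 2021.
\bibitem{AC17} A.~Auffinger and D.~Cable. Pemantle's min-plus binary tree. arXiv:1709.07849, 2017.
\bibitem{BFKK18} P.~Berenbrink, T.~Friedetzky, D.~Kaaser and P.~Kling. Simple load balancing. arXiv:1808.05389, 2018.
\bibitem{CDS25} X.~Chen, T.~Duquesne and Z.~Shi. Hipster random walks, random series-parallel graphs and random homogeneous systems. arXiv:2511.16880, 2025.
\bibitem{ER61} P.~Erd\H{o}s and A.~R\'enyi. On a classical problem of probability theory. \emph{Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.} 6, 1961.
\bibitem{Mau03} A.~Maurer. A bound on the deviation probability for sums of non-negative random variables. \emph{Journal of Inequalities in Pure and Applied Mathematics} 4, 2003.
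\bibitem{McK66} H.~P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. \emph{Archive for Rational Mechanics and Analysis} 21, 1966.
\bibitem{M25} P.~S. Morfe. Analysis of a class of recursive distributional equations including the resistance of the series-parallel graph. arXiv:2511.11036, 2025.
\bibitem{SS12} T.~Sauerwald and H.~Sun. Tight bounds for randomized load balancing on arbitrary network topologies. In \emph{Proceedings of FOCS}, 2012.
\bibitem{V84} L.~G. Valiant. Short monotone formulae for the majority function. \emph{Journal of Algorithms} 5, 1984.
\end{thebibliography}

\end{document}
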